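# Dynamic Adverse Selection with Off-Menu Actions and a Rarely Knowledgeable Principal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Zhu (2023) induce privately informed agents to quit on a prescribed union of intervals with the help of a knowledgeable principal, who learns in every period which cell of a partition contains each state. This paper shows how far that knowledge can be reduced. We assume optimally stopping agents, compact state intervals, exogenous exponential-family dynamics, smooth rewards, a one-to-one task policy, and a closing date at which everyone leaves. Three cells, observed only at the closing date, suffice whenever the off intervals at intermediate dates are interior and shorter than twice the least conditional standard deviation of the state. Two cells do not suffice, and the constant 2 cannot be raised. Rare knowledge requires large exit payments. Consider one agent with a linear reward, time-homogeneous dynamics and $B$ evenly spaced off intervals. If the longest run of dates without knowledge has fixed length $k\ge2$, the least spread of exit payments across cells is $\Theta(B^{2(k-1)})$. For Gaussian autoregressions with wide truncation, we also determine the asymptotic growth factor per period.

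## 1 Introduction

Subscription services, insurers and platforms deal with participants whose private circumstances change and who may leave at any time. The operator of such a system, the principal, often cares about who leaves. Her natural instrument is a posted exit payment. When rewards strictly increase in the state and higher states lead to stochastically higher future states, this instrument selects by a threshold (Kruse and Strack (2015)).

Zhang and Zhu (2023) study *off regions* that consist of several intervals. They call a profile of such regions *switchable* if a mechanism makes the agents quit exactly there and otherwise take the desired actions. Their Theorem 3 treats two settings. In the first, the exit payment, or *off-switch*, is posted, and the primitives must satisfy equalities across the boundaries of the off region. In the second, the principal is *knowledgeable*: in every period she sees which cell of a partition contains the state, and the off-switch depends on that cell. Each off interval is a cell, so $B$ separated intervals require at least $2B-1$ cells per period.

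We ask how much of this knowledge is needed. A late observation can settle a bet about an earlier state, but an agent who has left is never observed. The bet must therefore be passed backward through the states in which he stays.

Bets on correlated information go back to Crémer and McLean (1988), Riordan and Sappington (1988) and McAfee and Reny (1992). Lopomo, Rigotti and Shannon (2019) relate exact surplus extraction to exposed beliefs, and our Definition 2 is a second-order, constrained form of their detectability. The idea of using a later continuation payoff as an earlier bet is due to Noda (2019); see also Liu (2018). Limited liability and veto rights are known to restrict static bets (Demougin and Garvie (1991); Compte and Jehiel (2009)). Our sign-change arguments are standard in total positivity (Karlin (1968)), and our constant 2 is the one that governs bimodality of normal mixtures (Behboodian (1970)).

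The feature studied here is that every intermediate bet must vanish on an off region. To our knowledge, the resulting width threshold and the bounds on exit payments are new.

### 1.1 Summary of Main Results

Throughout, the dynamics are exogenous and smooth, the task policy is one-to-one, and all agents leave at the last date $T$.

Theorem 1 concerns a principal who is knowledgeable only at $T$. It characterizes the off regions that she can induce without information rent, for all smooth rewards and from every starting date. It allows any number of agents and arbitrary externalities.

For exponential-family dynamics the condition is explicit. Theorem 2 shows that three cells suffice if the intermediate off intervals are *narrow*, however many there are. Theorem 3 gives matching obstructions, one for a wide interval and one for two cells.

Theorem 4 is the main lower bound. Take one agent with a linear reward and time-homogeneous exponential-family dynamics, and let off and on intervals of small length $\ell$ alternate. Each additional consecutive date without knowledge multiplies the required spread of exit payments by a factor of order $\ell^{-2}$, and this rate is attained. For a Gaussian autoregression with coefficient $\gamma\in(0,1)$, noise variance $\varsigma^2$ and wide truncation, the factor is asymptotically
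$$12\sqrt{2\pi e}\,\Big(\frac{\varsigma}{\gamma\ell}\Big)^2 .$$
For large $B$, the theorem also gives the exact number of knowledgeable dates needed when the spread is capped at $B^\kappa$, where $\kappa>0$ is not an even integer.

Sections 2 and 3 describe the model, and Section 4 introduces exposed states. Section 5 treats switchability and Section 6 the size of the payments. Section 7 discusses the scope of the results. Proofs are in the appendices.

## 2 Preliminaries and Setup

We write $x^-=\max(-x,0)$ and $\operatorname{osc}f=\sup f-\inf f$. For a $C^2$ function on a compact interval, $\|f\|$ is the largest of the sup norms of $f,f',f''$. Taylor's formula reads
$$f(s)=f(r)+f'(r)(s-r)+Qf(r,s)(s-r)^2,\qquad Qf(r,s)=\int_0^1(1-\theta)f''(r+\theta(s-r))\,d\theta .$$
The function $Qf$ is continuous, $|Qf|\le\|f\|$, and $Qf(r,r)=f''(r)/2$.

We say that $f$ *peaks at* $r$ if $f'(r)=0$ and $Qf(r,s)<0$ for all $s$. Equivalently, $f'(r)=0$, $f''(r)<0$, and $r$ is the unique maximizer of $f$.

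### 2.1 Base Game Model

There are finitely many risk-neutral agents and dates $1,\dots,T$, with $T\ge2$. We describe a typical agent $i$ and suppress his index. His private state lies in a nondegenerate compact interval $S_t$. States are independent across agents and follow Markov chains that do not depend on the actions. The transition density is $p_t(s,y)$, and
$$P_tw(s)=\int_{S_{t+1}}p_t(s,y)w(y)\,dy .$$

At each date the agent either leaves for good, which is the off-menu action, or takes a regular action $a$ from a nondegenerate interval. In the second case he earns $u_t(s,a,a_{-i})$, where $a_{-i}$ lists the other agents' actions and exits.

**Assumption 1.** Each $p_t$ is positive, and $p_t,\partial_sp_t,\partial_s^2p_t$ are continuous on $S_t\times S_{t+1}$.

**Assumption 2.** Rewards are Borel and $C^2$ in $s$, with $\|u_t(\cdot,a,a_{-i})\|\le U$ for some constant $U>0$.

These assumptions hold throughout. The explicit results use a further condition.

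**Condition 1.** $p_t(s,y)=b_t(y)\exp(\lambda_tsy-A_t(s))$, where $\lambda_t>0$ and $b_t$ is positive and continuous.

A Gaussian autoregression with positive coefficient, conditioned at each step to lie in $S_{t+1}$, satisfies Condition 1. Let $Y$ be the next state and $\mathbb E_s$ the expectation given the current state $s$. Let $m_t(s)$ and $v_t(s)$ be the conditional mean and variance of $Y$. Under Condition 1,
$$\partial_sp_t=\lambda_t(y-m_t)p_t,\qquad \partial_s^2p_t=\lambda_t^2\big((y-m_t)^2-v_t\big)p_t .\tag{1}$$

## 3 Problem Formulation

### 3.1 Dynamic Delegation Mechanism

The public history $h$ records past actions and exits. The principal fixes a Borel *task policy* $\sigma_t(s,h)$, which we assume is one-to-one in $s$. The action menu is $\{\sigma_t(r,h):r\in S_t\}$, and we call $r$ the *label* of the action $\sigma_t(r,h)$.

For $t<T$, the desired *off region* $S^{\rm off}_t\ne S_t$ is a finite union of closed intervals. Its complement is the *on region* $S^{\rm on}_t$. At the closing date, $S_T^{\rm off}=S_T$.

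The principal is knowledgeable on a set of dates $D$ that contains $T$. For $t\in D$, the space $S_t$ is partitioned into finitely many nondegenerate intervals, called *cells*. She chooses two bounded Borel payment rules.

- The *coupling policy* $\rho_t(a,a_{-i},h)$ is paid to an agent who stays.
- The *off-switch* $\phi_t(s,h)$ is paid to an agent who leaves. It is constant on each cell if $t\in D$, and constant in $s$ if $t\notin D$.

As in Zhang and Zhu (2023), knowledge enters only through the current off-switch.

### 3.2 Dynamic Obedient Incentive Compatibility

Define, by backward induction,
$$G_t(r|s,h)=\mathbb E\big[u_t(s,a,a_{-i})+\rho_t(a,a_{-i},h)+P_tV_{t+1}(\cdot,h')(s)\big],$$
where $a=\sigma_t(r,h)$ and $h'=(h,a,a_{-i})$. The last term is absent at $T$. The expectation is over the others' obedient choices, whose law given $h$ does not depend on $s$. The obedient value is $V_t(s,h)=\phi_t(s,h)$ on $S_t^{\rm off}$ and $V_t(s,h)=G_t(s|s,h)$ on $S_t^{\rm on}$.

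**Definition 1.** A mechanism is *$S^{\rm off}$-DOIC* (dynamically obedient incentive compatible) if, for every agent and all $t,s,h$,
$$V_t(s,h)=\max\Big\{\phi_t(s,h),\ \sup_rG_t(r|s,h)\Big\}.\tag{2}$$
The profile $S^{\rm off}$ is *switchable* if such a mechanism exists. The set $S_t^{\rm off}$ is an *indifference region* if $G_t(s|s,h)=\phi_t(s,h)$ on it. The *stake* of a mechanism is $\sup_{t,h}\operatorname{osc}\phi_t(\cdot,h)$. △

Ties are thus resolved in the principal's favor. The stake measures how much money depends on her knowledge, and it is unaffected by deposits and refunds.

## 4 Bets and Exposed States

### 4.1 Bets

Suppose that $D=\{T\}$. For $t<T$, let $\mathcal W_t$ be the cone of bounded Borel functions $w\ge0$ on $S_t$ that vanish on $S^{\rm off}_t$. Let $\mathcal W_T$ be the cone of nonnegative functions that are constant on cells. We call these functions *bets*. By (2), in every $S^{\rm off}$-DOIC mechanism, $V_t(\cdot,h)$ is a constant plus a bet.

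**Definition 2.** For $t<T$, a state $r\in S_t$ is *exposed* if there are $w^0,w^+,w^-\in\mathcal W_{t+1}$ such that $P_tw^0$ peaks at $r$ and $(P_tw^+)'(r)>0>(P_tw^-)'(r)$. △

**Lemma 1.** *Let $\mathcal K\subseteq S_t$ be a compact set of exposed states. There is a constant $\Gamma$ with the following property. For all $H>0$, $r\in\mathcal K$ and $|z|\le H$, there is $w\in\mathcal W_{t+1}$, depending measurably on $(r,z)$, such that*
$$P_tw(s)-P_tw(r)\le z(s-r)-H(s-r)^2\quad\text{for all }s\in S_t .$$
*If $t+1<T$, then $w$ is $C^2$ and $\|w\|\le\Gamma H$. If $t+1=T$, then $w\le\Gamma H$.*

Lemma 1 lets the principal use a bet to cancel the slope and curvature of any smooth payoff. Before the closing date the bet is itself smooth, so the step can be repeated.

### 4.2 Characterizing the Exposed States

A component of an off region is *interior* if it contains neither endpoint of the state space.

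**Proposition 1.** *Suppose that Condition 1 holds.*

*(i) If there are at least three cells at $T$, every state at $T-1$ is exposed.*

*(ii) Let $t\le T-2$, $r\in S_t$ and $m=m_t(r)$.*

- *If $m\in S^{\rm on}_{t+1}$, then $r$ is exposed.*
- *If $m$ lies in a non-interior component of $S^{\rm off}_{t+1}$, then $r$ is not exposed.*
- *If $m$ lies in an interior component $[\alpha,\beta]$, let $Z$ take values in $\{\alpha,\beta\}$ and have mean $m$. Then $r$ is exposed if and only if*
$$(m-\alpha)(\beta-m)<v_t(r)\quad\text{and}\quad \mathbb Ee^{\lambda_t(s-r)Z}<\mathbb E_re^{\lambda_t(s-r)Y}\ \text{ for all }s\in S_t\setminus\{r\}.\tag{3}$$

An agent who expects to land inside an off interval can be singled out by bets placed just outside its two ends. Proposition 1 says that if these bets fail, all bets fail.

## 5 Switchability

### 5.1 One Knowledgeable Date

**Theorem 1.** *Let $D=\{T\}$, and fix the dynamics, the off regions and the cells. The following are equivalent.*

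*(a) For every agent and every $t<T$, every state in the closure of $S^{\rm on}_t$ is exposed.*

*(b) For all rewards, all one-to-one task policies and every $\tau<T$, the game on dates $\tau,\dots,T$ has an $S^{\rm off}$-DOIC mechanism with $V_\tau\equiv0$ for every agent.*

*Under (a), obedience can be made optimal whatever the other agents do. If all states at dates $t<T$ are exposed, the off regions at these dates can also be made indifference regions.*

The identity $V_\tau\equiv0$ says that no information rent remains. For example, suppose that Condition 1 holds, that there are three cells, and that the off regions are nonempty lower intervals with cutoffs $c_t$. By Proposition 1, (a) holds exactly when $m_t(c_t)>c_{t+1}$ for all $t\le T-2$. The marginal participant must expect to be above the next cutoff.

**Definition 3.** Let $1\le t\le T-2$. An interior component $[\alpha,\beta]$ of $S^{\rm off}_{t+1}$ is *narrow* if
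$$(m_t(s)-\alpha)(\beta-m_t(s))<v_t(s)\quad\text{for all }s\in S_t .$$
A non-interior component is *narrow* if it contains no value of $m_t$. △

Every interior component shorter than $2\min_s\sqrt{v_t(s)}$ is narrow.

**Theorem 2.** *Suppose that Condition 1 holds and $D=\{T\}$, with any three cells for each agent. All states at dates $t<T$ are exposed if and only if all components of the off regions at dates $2,\dots,T-1$ are narrow. In that case $S^{\rm off}$ is switchable for all rewards and all one-to-one task policies, with $V_1\equiv0$ and with indifference regions at all dates before $T$.*

The three cells need not be related to the off regions, and the task policy need not be monotone. Moreover, every profile becomes switchable after sets of arbitrarily small measure are removed from its off regions. It suffices to remove short relatively open intervals at both ends of each state space and along a fine grid.

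### 5.2 Limits of the Construction

**Theorem 3.** *Consider one agent, and suppose that Condition 1 holds.*

*(i) Let $t,t+1\notin D$. Suppose that $[\alpha,\beta]\subseteq S^{\rm off}_{t+1}$ and that, for some $s_0\in S_t$,*
$$(m_t(s_0)-\alpha)(\beta-m_t(s_0))>v_t(s_0).$$
*There are a nondegenerate interval $I\subseteq S_t$ and a smooth increasing reward $u_t(s)$, determined by $p_t,\alpha,\beta,s_0$, such that $S^{\rm off}$ is not switchable whenever $S_t^{\rm off}\cap I$ is disconnected. If $m_t(s_0)=(\alpha+\beta)/2$, one may take $u_t(s)=s$.*

*(ii) Let $D=\{T\}$, with at most two cells. If $S^{\rm off}_1$ is disconnected, there are smooth nondecreasing rewards for which $S^{\rm off}$ is not switchable.*

Part (i) holds for every stake and for any cells at the other dates. To see that it makes the constant 2 sharp, take a stable Gaussian autoregression with wide truncation, and let $s_0$ minimize $v_t$. Center an interior off interval of length $(2+\varepsilon)\sqrt{v_t(s_0)}$ at $m_t(s_0)$. With the reward $u_t(s)=s$, no mechanism then induces two separate off intervals inside $I$.

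## 6 The Stake of a Rarely Knowledgeable Principal

In this section there is one agent, with $S_t=S$ and $u_t(s,a)=s$. The density $p_t=p$ satisfies Condition 1.

Divide $S$ into $2B-1$ intervals of length $\ell=|S|/(2B-1)$. At every date $t<T$, the off region is the *comb* formed by the $B$ odd-numbered closed intervals, which we call *teeth*. Let $k(D)$ be the length of the longest run of consecutive dates outside $D$. Let $M^*(B,D)$ be the infimum of the stake over all choices of cells and all $S^{\rm off}$-DOIC mechanisms.

Two constants describe how much concavity a bet of unit height can create. The function
$$\Psi_s(y)=\mathbb E_s\big[(Y-m(s))\mathbf 1_{\{Y\ge y\}}\big]$$
vanishes at both ends of $S$. It increases strictly up to $m(s)$ and decreases strictly afterwards. Hence
$$J(s)=\{y:\Psi_s(y)\ge e^{-1/2}\Psi_s(m(s))\}$$
is an interval whose endpoints are continuous in $s$. Put
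$$\Lambda_+=\max_s\int_S\big(\partial_s^2p(s,y)\big)^-dy,\qquad \Lambda_-=\min_s\int_{J(s)}-\partial_s^2p(s,y)\,dy .$$

**Theorem 4.** *We have $0<\Lambda_-\le\Lambda_+$. For every $\varepsilon>0$ there are $c,C,B_0>0$, depending only on $p$ and $\varepsilon$, such that the following holds for all $B\ge B_0$, all $T$ and all $D\ni T$. If $k=k(D)\ge2$, then*
$$c\left(\frac{24}{(1+\varepsilon)\Lambda_+\ell^2}\right)^{k-1}\le M^*(B,D)\le C\left(\frac{24(1+\varepsilon)}{\Lambda_-\ell^2}\right)^{k-1}.$$
*If $k(D)\le1$, then $M^*(B,D)\le C$.*

The lower bound allows arbitrarily fine cells, while the upper bound uses $2B-1$ of them.

The factor $\ell^{-2}$ arises as follows. At a date without knowledge, the gain $V_t-\phi_t$ vanishes on the teeth, and its concavity is limited by the size of the next bet. Between two teeth it therefore lies below a parabolic cap of height of order $\ell^2$. This small gain is the only bet available to the preceding date.

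**Corollary 1.** *Let $S=[-R,R]$, and let $p(s,\cdot)$ be the law $N(\gamma s,\varsigma^2)$ conditioned on $S$, where $0<\gamma<1$. As $R\to\infty$, both $24/\Lambda_+$ and $24/\Lambda_-$ converge to $12\sqrt{2\pi e}\,\varsigma^2/\gamma^2$.*

**Corollary 2.** *Let $\kappa>0$ not be an even integer. For all sufficiently large $B$, and every $T$, the least number of knowledgeable dates with which the comb is switchable at stake at most $B^\kappa$ is*
$$\left\lceil\frac{T}{\lfloor\kappa/2\rfloor+2}\right\rceil .$$

In particular, if the stake must stay bounded as $B$ grows, the principal can give up her knowledge at every second date, but never at two dates in a row.

## 7 Discussions

### 7.1 Planned Exit Dates

Zhang and Zhu (2023) define the value of staying as a maximum over deterministic planned exit dates. Their proofs use the recursion (2). The two criteria agree when the off regions before $T$ are indifference regions, because obedient play until exit at $T$ is then worth $V_t$, and no plan is worth more.

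The mechanisms of Theorem 2, and those of Theorem 4 with $D=\{T\}$, are therefore valid under both criteria. Appendix F.3 shows that, for $D=\{T\}$, the lower bound of order $B^{2(T-2)}$ also holds under both. The other results are claimed only under (2).

### 7.2 The First-Order Approach and Remaining Questions

With $u_t(s)=s$ and Condition 1, the envelope formula for posted off-switches gives $V_1'\ge1$, whereas Theorem 2 gives $V_1\equiv0$. A single knowledgeable date therefore invalidates that formula, although all earlier off-switches are posted.

We have not characterized switchability for a given reward when rents are allowed, and we have not treated dynamics that depend on actions. For a fixed density, Theorem 4 determines the power of $B$ but leaves the constant in the growth factor between $24/\Lambda_+$ and $24/\Lambda_-$.

## A Proof of Lemma 1

Fix $r_0\in\mathcal K$ and bets as in Definition 2. Write $f^0=P_tw^0$ and $f^\pm=P_tw^\pm$. Scale the bets so that $Qf^0(r_0,\cdot)\le-3$ and $(f^\pm)'(r_0)=\pm2$, and put $A=1+\max\|f^\pm\|$.

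By Assumption 1, $P_t$ is continuous from $L^1$ to $C^2$. If $t+1<T$, replace the three bets by close $L^1$ approximations that are nonnegative, $C^2$ and supported in the relatively open set $S^{\rm on}_{t+1}$. In either case, for all $r$ in a neighborhood of $r_0$,
$$Qf^0(r,\cdot)\le-2,\qquad |(f^0)'(r)|\le1/A,\qquad \pm(f^\pm)'(r)\ge1,\qquad\|f^\pm\|\le A .$$

Let $N=(A+1)H$ and $w=Nw^0+\mu w^\pm$. Choose the sign and $\mu\in[0,N/A+H]$ so that $(P_tw)'(r)=z$. Then
$$Q(P_tw)(r,\cdot)\le-2N+(N/A+H)A=-H,$$
which is the required inequality.

Cover $\mathcal K$ by finitely many such neighborhoods, and use the first one that contains $r$. This choice is measurable. It involves finitely many fixed bets with coefficients $O(H)$, which gives $\Gamma$. □

## B Proof of Proposition 1

We drop the index $t$ and begin with two sign-change facts.

**Lemma 2.** *Suppose that Condition 1 holds, and let $w$ be bounded and Borel.*

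*(i) Let $y_1<y_2$. Suppose that $w\ge0$ on $(y_1,y_2)$, that $w\le0$ outside $[y_1,y_2]$, and that $w$ is not almost everywhere zero. If $\mathbb E_r[w(Y)]=\mathbb E_r[Yw(Y)]=0$, then $Pw$ peaks at $r$.*

*(ii) If $w$ is quasiconvex, then $Pw$ is constant or strictly quasiconvex.*

*Proof.* (i) By (1), $Pw(r)=(Pw)'(r)=0$. Let $\psi$ be strictly convex. Subtracting its affine interpolant at $y_1,y_2$ leaves $\mathbb E_r[w(Y)\psi(Y)]$ unchanged. It makes $\psi$ negative between these points and positive outside them. Hence $\mathbb E_r[w(Y)\psi(Y)]<0$. The choice $\psi(y)=e^{\lambda(s-r)y}$ gives $Pw(s)<0$ for $s\ne r$, and $\psi(y)=y^2$ gives $(Pw)''(r)<0$.

(ii) Let $s_1<s<s_2$ and $c=\max\{Pw(s_1),Pw(s_2)\}$. The set $\{w\le c\}$ is a nonempty interval, with endpoints $y_1\le y_2$. The ratio $x(y)=p(s_2,y)/p(s_1,y)$ is strictly increasing. The ratio $p(s,y)/p(s_1,y)$ is a positive multiple of $x(y)^\theta$ for some $\theta\in(0,1)$.

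Take the chord of this strictly concave function of $x$ through $x(y_1)$ and $x(y_2)$, or its tangent if they coincide. This line has positive intercept $\mu_1$ and positive slope $\mu_2$, and
$$\big(\mu_1p(s_1,y)+\mu_2p(s_2,y)-p(s,y)\big)\big(w(y)-c\big)\ge0\quad\text{for all }y .$$
The first factor vanishes only at $y_1$ and $y_2$. Integration gives $Pw(s)<c$, unless $w=c$ almost everywhere. □

### B.1 Part (i)

Merge the cells into three consecutive intervals $I_1,I_2,I_3$. Under $p(r,\cdot)$, let them have probabilities $q_j$ and conditional means $\bar y_1<\bar y_2<\bar y_3$. Write $\bar y_2=\theta\bar y_1+(1-\theta)\bar y_3$. Lemma 2(i) applies to
$$\frac{\mathbf 1_{I_2}}{q_2}-\theta\frac{\mathbf 1_{I_1}}{q_1}-(1-\theta)\frac{\mathbf 1_{I_3}}{q_3},$$
and adding a large constant gives $w^0$. By (1), we may take $w^+=\mathbf 1_{I_3}$ and $w^-=\mathbf 1_{I_1}$.

### B.2 Part (ii)

Since $(Pw)'(r)=\lambda\mathbb E_r[(Y-m)w(Y)]$, the bets $w^\pm$ exist exactly when $S^{\rm on}_{t+1}$ has points on both sides of $m$. This fails in the second case and holds in the other two. In the first case, set $\alpha=\beta=Z=m$, so that (3) holds by Jensen's inequality. It remains to show that $w^0$ exists if and only if (3) holds.

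For a random variable $X$ in $S_{t+1}$, put
$$\Phi_X(s)=\mathbb Ee^{\lambda(s-r)X}\big/\mathbb E_re^{\lambda(s-r)Y}.$$
We have $\Phi_X'(r)=0$ exactly when $\mathbb EX=m$, and then $\Phi_X''(r)=\lambda^2(\operatorname{Var}X-v(r))$. Thus (3) says that $\Phi_Z$ peaks at $r$.

If $X$ has density proportional to $w\,p(r,\cdot)$, then $Pw/Pw(r)=\Phi_X$. As $w$ ranges over the bets that are not almost everywhere zero, this density ranges over all bounded probability densities on $S^{\rm on}_{t+1}$.

Suppose that such a $\Phi_X$ peaks at $r$. Then $X$ has mean $m$ and avoids $(\alpha,\beta)$. Outside $(\alpha,\beta)$, a smooth convex function $\psi$ lies above its chord through $\alpha$ and $\beta$, or above its tangent if $\alpha=\beta$. Hence $\mathbb E\psi(Z)\le\mathbb E\psi(X)$. Exponential and quadratic choices of $\psi$ give (3).

Conversely, suppose that (3) holds. Mix the uniform laws on two short subintervals of $S^{\rm on}_{t+1}$, just left of $\alpha$ and just right of $\beta$, so that the mixture $X$ has mean $m$. As the subintervals shrink, $X\to Z$ in law, and so $\Phi_X\to\Phi_Z$ in $C^2$. Since $Q\Phi_Z(r,\cdot)$ is negative on a compact set, $\Phi_X$ eventually peaks at $r$. □

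## C Proof of Theorem 1

### C.1 (a) ⇒ (b)

We treat each agent separately. Let $\mathcal K_t$ be a compact set of exposed states that contains $S_t^{\rm on}$. We attach a *promise* $w_t\in\mathcal W_t$ to each history, starting from $w_\tau=0$. For $t<T$, the promise will be $C^2$ with $\|w_t\|\le H_t$, where $H_t$ does not depend on the history.

Set $\phi_t=0$ for $t<T$. At the closing date set $\phi_T=w_T$ and $\rho_T=-U$. Leaving is then optimal at $T$, and $V_T=w_T$.

Let $t<T$, and suppose that the agent takes $a=\sigma_t(r,h)$ while the others take $a_{-i}$. If $r\notin\mathcal K_t$, set $w_{t+1}=0$ and $\rho_t=-U$.

If $r\in\mathcal K_t$, put $g=u_t(\cdot,a,a_{-i})-w_t$ and $H=U+H_t$, so that $\|g\|\le H$. Let $w_{t+1}$ be the bet of Lemma 1 for $z=-g'(r)$, and put $H_{t+1}=\Gamma H$. By Taylor's formula, $g+P_tw_{t+1}$ is maximized at $r$. Set $\rho_t=-g(r)-P_tw_{t+1}(r)$.

In both cases,
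$$u_t(s,a,a_{-i})+\rho_t+P_tw_{t+1}(s)\le w_t(s)\quad\text{for all }s,\tag{4}$$
with equality if $s=r\in\mathcal K_t$. The payments are bounded and Borel. They are functions of actions and histories because $\sigma_t$ is one-to-one.

For $t<T$ we also have $w_t\ge0=\phi_t$, with equality on $S_t^{\rm off}$. Backward induction with (4) now gives $V_t=w_t$ and (2). In particular, $V_\tau\equiv0$.

Inequality (4) holds for each $a_{-i}$, so the same induction applies whatever the others do. If all states are exposed, take $\mathcal K_t=S_t$. Equality in (4) then makes $S_t^{\rm off}$ an indifference region.

### C.2 (b) ⇒ (a)

Fix an agent, a date $\tau<T$, a state $r$ in the closure of $S^{\rm on}_\tau$, and $g\in C^2(S_\tau)$. Apply (b) with his reward $u_\tau=g(s)$ and all other rewards zero.

Choose states $r_j\to r$ that lie in $S_\tau^{\rm on}$ and in the interior of $S_\tau$. An average of uniformly bounded bets is a bet, so
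$$G_\tau(r_j|\cdot)=g+P_\tau w_j+\text{constant}$$
for uniformly bounded $w_j\in\mathcal W_{\tau+1}$. Since $V_\tau\equiv0$, this function is maximized at $r_j$, and its derivative vanishes there.

A subsequence of $(w_j)$ converges weakly in $L^2$, and the limit has a version $w\in\mathcal W_{\tau+1}$. Along it, $P_\tau w_j$ and its derivative converge pointwise, with bounded second derivatives. The convergence is therefore in $C^1$. Hence $g+P_\tau w$ is maximized at $r$ and has zero derivative there.

The choices $g(s)=-s$, $g(s)=s$ and $g(s)=(s-r)^2$ give $w^+$, $w^-$ and $w^0$, respectively. □

## D Proof of Theorem 2

If all states are exposed, Proposition 1(ii) shows that all components are narrow.

Conversely, suppose that all components are narrow. By Proposition 1, it suffices to verify (3) when $m_t(r)$ lies in an interior component $[\alpha,\beta]$. Let $F=\log\Phi_Z$, with $\Phi_Z$ as in Appendix B.2.

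The equation $F'(s)=0$ says that the law of $Z$, tilted by $e^{\lambda_t(s-r)Z}$, has mean $m_t(s)$. The tilted law is supported on $\{\alpha,\beta\}$. At every such $s$, therefore,
$$F''(s)=\lambda_t^2\big[(m_t(s)-\alpha)(\beta-m_t(s))-v_t(s)\big]<0 .$$
Thus $F'$ can cross zero only downward, and $r$ is its only zero. Hence $\Phi_Z$ peaks at $r$, which is (3). The remaining claims follow from Theorem 1. □

## E Proof of Theorem 3

Let $t\notin D$, and let $o_1<r<o_2$ with $o_1,o_2\in S_t^{\rm off}$ and $r\in S_t^{\rm on}$. In any $S^{\rm off}$-DOIC mechanism, the function $G=G_t(r|\cdot,h)$ satisfies
$$G(r)\ge\phi_t\ge\max\{G(o_1),G(o_2)\}.\tag{5}$$
In particular, $G$ has a local maximum in $(o_1,o_2)$.

### E.1 Part (i)

Put $\eta=2m_t(s_0)-\alpha-\beta$ and
$$\xi_s(y)=(y-m_t(s))^2+\eta\,(y-m_t(s))-v_t(s).$$
At $s_0$ this becomes
$$\xi_{s_0}(y)=(y-\alpha)(y-\beta)+(m_t(s_0)-\alpha)(\beta-m_t(s_0))-v_t(s_0),$$
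which is positive on $S_{t+1}\setminus(\alpha,\beta)$. By compactness, the same holds for all $s$ in a nondegenerate interval $I\ni s_0$.

Choose a smooth $u_t$ with $u_t'>0$ and $u_t''+\lambda_t\eta u_t'\ge0$. A steep exponential has these properties, and so does $u_t(s)=s$ when $\eta=0$.

Suppose that $S_t^{\rm off}\cap I$ is disconnected and that a mechanism exists. By (5), some $G$ has a local maximum at an interior point $x$ of $I$. Since $t+1\notin D$, we have $G=u_t+P_tw+\text{constant}$, where $w\ge0$ vanishes on $[\alpha,\beta]$. Also, $w$ is not almost everywhere zero, because $G'(x)=0<u_t'(x)$. By (1),
$$G''(x)=G''(x)+\lambda_t\eta\,G'(x)\ge\lambda_t^2\int\xi_x(y)w(y)p_t(x,y)\,dy>0 .$$
This is impossible at a local maximum.

### E.2 Part (ii)

Take $o_1<r<o_2$ as above at date 1. Let $u_1$ be smooth and nondecreasing, with $u_1(o_1)=u_1(r)<u_1(o_2)$. Let all later rewards be zero, and suppose that a mechanism exists.

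With at most two cells, $V_T(\cdot,h)$ is monotone and hence quasiconvex. Suprema preserve quasiconvexity. By (2) and Lemma 2(ii), $V_t(\cdot,h)$ is quasiconvex for every $t\ge2$.

Therefore $f=G_1(r|\cdot)-u_1$ is constant or strictly quasiconvex. But (5) gives $f(r)\ge f(o_1)$ and $f(r)>f(o_2)$, which excludes both possibilities. □

## F Proof of Theorem 4

Let $\pi(y)=(y-\alpha)(\beta-y)/2$ on each component $(\alpha,\beta)$ of the on region, and let $\pi=0$ on the teeth. Then $0\le\pi\le\ell^2/8$. Each cap has integral $\ell^3/12$, and the caps have spacing $2\ell$. Riemann sums give
$$\int\pi\psi=\frac{\ell^2}{24}\Big(\int\psi+o(1)\Big)\quad\text{as }\ell\to0,\tag{6}$$
uniformly over any bounded equicontinuous family of functions $\psi$.

Put $\delta=1-|S|\min p<1$ and $\bar\Omega=|S|/(1-\delta)$. For every bounded $w$, we have $\operatorname{osc}Pw\le\delta\operatorname{osc}w$.

### F.1 The Lower Bound

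Consider an $S^{\rm off}$-DOIC mechanism with stake $M$, and let $\Omega_j=\sup_h\operatorname{osc}V_j(\cdot,h)$. The oscillation of a supremum of functions is at most the supremum of their oscillations. Thus $\Omega_T\le M$ and, by (2), $\Omega_j\le\max\{M,|S|+\delta\Omega_{j+1}\}$. It follows that
$$\Omega_j\le\max\{M,\bar\Omega\}\quad\text{for all }j.\tag{7}$$

For $j\notin D$, let $K_j=\sup_{r,s,h}(\partial_s^2G_j(r|s,h))^-$. On each on interval, $G_j(r|\cdot,h)-\phi_j-K_j\pi$ is convex and is nonpositive at both ends. Therefore
$$0\le V_j(\cdot,h)-\phi_j\le K_j\pi .\tag{8}$$

Let $t,\dots,t+k-1$ be a longest run outside $D$, with $k\ge2$. We estimate its beginning, its middle and its end.

*Beginning.* By (5), some $G_t(r|\cdot,h)$ has a critical point $x$. The reward has slope 1, so (8) gives
$$1=\big|\big(P(V_{t+1}-\phi_{t+1})\big)'(x)\big|\le K_{t+1}\frac{\ell^2}{8}\max_s\int|\partial_sp(s,y)|\,dy .$$

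*Middle.* For $t<j\le t+k-1$ and large $B$, (8) and (6) give
$$K_{j-1}\le K_j\max_s\int\pi(y)\big(\partial_s^2p(s,y)\big)^-dy\le\frac{(1+\varepsilon)\Lambda_+\ell^2}{24}K_j .$$

*End.* Since $\int\partial_s^2p\,dy=0$, we may subtract the infimum of $V_{t+k}$ before integrating. This gives $K_{t+k-1}\le\Lambda_+\Omega_{t+k}$.

Together with (7), the three estimates yield
$$\max\{M,\bar\Omega\}\ge c\left(\frac{24}{(1+\varepsilon)\Lambda_+\ell^2}\right)^{k-1},$$
where $c>0$ depends only on $p$ and $\varepsilon$. For large $B$, the right side exceeds $\bar\Omega$ for every $k\ge2$. It is then a lower bound for $M$.

### F.2 The Upper Bound

*Step 1: the bets.* Let $f_r=P\mathbf 1_{J(r)}$. The function $\Psi_r$ takes equal values at the two ends of $J(r)$, so $\mathbb E_r[(Y-m(r))\mathbf 1_{J(r)}(Y)]=0$. Lemma 2(i), applied to $\mathbf 1_{J(r)}-f_r(r)$, shows that $f_r$ peaks at $r$.

By continuity and compactness, there is $c_0>0$ with $Qf_r(r,s)\le-c_0$ for all $r,s$. In particular, $0<\Lambda_-\le\Lambda_+$. Since $Qf_r(r,r)\le-\Lambda_-/2$, there is also $d>0$ such that
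$$Qf_r(r,s)\le-\frac{\Lambda_-}{2(1+\varepsilon/4)}\quad\text{whenever }|s-r|\le d .$$

At dates in $D$, use the $2B-1$ intervals as cells. For an interval $J\subseteq S$, let $\pi_J$ equal $\pi$ on the on intervals contained in $J$, and zero elsewhere. Define a function $e_J$ for each date as follows.

- At a date outside $D$, let $e_J=24\ell^{-2}\pi_J$.
- At a date in $D$, let $e_J$ equal 2 on the teeth contained in $J$, and zero elsewhere.

In both cases, Riemann sums give $\|Pe_J-P\mathbf 1_J\|\to0$ as $\ell\to0$, uniformly in $J$. Let $J^+$ and $J^-$ be the right and left halves of $S$. By (1), $\pm(P\mathbf 1_{J^\pm})'>0$ on $S$.

*Step 2: dates in $D$.* Define functions $\bar V_t$ backward in time, writing $g_t(s)=s+P\bar V_{t+1}(s)$. Let $\bar V_t=0$ if $t\notin D$ or $t=T$. Otherwise, let $\bar V_t$ equal $g_t$ on the on region and $\max g_t$ on the teeth. By induction, $\operatorname{osc}\bar V_t$ and $\operatorname{osc}g_t$ are at most $\bar\Omega$. Hence $g_t'$ and $g_t''$ are bounded in terms of $p$ alone.

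We attach a promise $w_t$ to each history and arrange that $V_t=\bar V_t+w_t$. Set $w_1=0$, and set $w_{t+1}=0$ whenever $t\in D$. At a date in $D$, the promise will be nonnegative, constant on cells, and zero outside the teeth.

For $t\in D\setminus\{T\}$, set $\rho_t=0$. Let $\phi_t$ equal $\min g_t$ on the on region and $\max g_t+w_t$ on the teeth. At $T$, set $\phi_T=w_T$ and $\rho_T=-\max_{s\in S}|s|$. Given the claimed values at the next date, (2) holds with $V_t=\bar V_t+w_t$, and
$$\operatorname{osc}\phi_t\le\bar\Omega+\max w_t .\tag{9}$$

*Step 3: dates outside $D$.* Suppose that $w_t$ is a nonnegative combination of functions $\pi_J$ whose coefficients sum to at most $K$. Here $K\ge K_0$, a large constant. Then $0\le w_t\le K\ell^2/8$.

Given the label $r$, let $z=w_t'(r)$ if $r$ is in the on region, and let $z=0$ otherwise. Then $|z|\le K\ell/2$. The parabola that forms a cap is nonpositive outside that cap, so
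$$w_t(s)-w_t(r)\ge z(s-r)-\tfrac K2(s-r)^2\quad\text{for all }s.\tag{10}$$

Put
$$N=\frac{(1+\varepsilon/2)K}{\Lambda_-},\qquad w_{t+1}=Ne_{J(r)}+\mu e_{J^\pm},\qquad F=g_t+Pw_{t+1},$$
using the functions $e_J$ of date $t+1$. Choose the sign and $\mu\ge0$ so that $F'(r)=z$. Since $f_r'(r)=0$, we have $\mu=o(K)$ and
$$QF(r,s)=N\,Qf_r(r,s)+o(K).$$
These errors are uniform in $r,s,t$ and the history, as $\ell\to0$ and $K_0\to\infty$.

We may therefore fix $K_0$ and $B_0$, depending only on $p$ and $\varepsilon$, so that for $B\ge B_0$:

- $N+\mu\le(1+\varepsilon)K/\Lambda_-$;
- $QF(r,s)\le-K/2$ whenever $|s-r|\le d$;
- $QF(r,s)\le-c_1K$ for all $s$, where $c_1=c_0/(2\Lambda_-)$.

For $|s-r|\le d$, (10) gives $F(s)-F(r)\le w_t(s)-w_t(r)$. For $|s-r|>d$, after increasing $B_0$ if necessary,
$$F(s)-F(r)\le K\big(\ell|S|/2-c_1d^2\big)\le-K\ell^2/8\le w_t(s)-w_t(r).$$

Set $\phi_t=0$ and $\rho_t=w_t(r)-F(r)$. Given $V_{t+1}=\bar V_{t+1}+w_{t+1}$, we obtain $G_t(r|s,h)\le w_t(s)$ for all $r$ and $s$, with equality at $s=r$. Hence (2) holds with $V_t=w_t$, and the comb is an indifference region at $t$. The payments are bounded and Borel, so backward induction shows that the mechanism is $S^{\rm off}$-DOIC.

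*Step 4: the stake.* Each run outside $D$ starts with the promise 0, for which we take $K=K_0$. Within the run, each step multiplies $K$ by $24(1+\varepsilon)/(\Lambda_-\ell^2)$, which exceeds 1 for large $B$. A run of length $k$ contains $k-1$ such steps. The promise passed to the next date in $D$ is at most $2(1+\varepsilon)K/\Lambda_-$. With (9), this proves both upper bounds. □

### F.3 Planned Exit Dates

Let $D=\{T\}$ and $T\ge3$. Suppose that the agent evaluates staying by the best deterministic exit date, with obedient later actions. Let $V_j$ now be the larger of $\phi_j$ and the best such value, and define $\Omega_j$ as before. Obedience still requires $V_j=\phi_j$ on the off region.

A plan at date $j$ is worth $s+PX(s)$ plus a constant, where $X\le V_{j+1}$ is the value of the same plan at $j+1$. The choice $X=\phi_{j+1}$ is always available, and it is the best choice when $j+1=T$.

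For $j+1<T$, a plan can be discarded unless $PX(s)\ge\phi_{j+1}$ for some $s$. For the remaining plans, the bound $X-\phi_{j+1}\le\Omega_{j+1}$ and the positivity of $p$ give
$$\int|X-\phi_{j+1}|\le\big(|S|+1/\min p\big)\,\Omega_{j+1}.$$

In both cases, the first two derivatives of $PX$ are bounded by $C_1\Omega_{j+1}$, where $C_1$ depends only on $p$. The convexity argument for (8) gives $\Omega_j\le C_1\ell^2\Omega_{j+1}$. The critical-point argument at date 1 gives $\Omega_2\ge1/C_1$. Hence
$$M\ge\Omega_T\ge C_1^{-1}(C_1\ell^2)^{-(T-2)}.\qquad\square$$

## G Proofs of Corollaries 1 and 2

*Corollary 1.* Here $\lambda=\gamma/\varsigma^2$. The variable $(Y-\gamma s)/\varsigma$ is a standard normal conditioned on an interval that contains $[-(1-\gamma)R/\varsigma,\,(1-\gamma)R/\varsigma]$. Let $\varphi$ be the standard normal density. As $R\to\infty$, uniformly in $s$ and $x$,
$$m(s)-\gamma s\to0,\qquad v(s)\to\varsigma^2,\qquad\Psi_s(\gamma s+\varsigma x)\to\varsigma\varphi(x).$$
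The endpoints of $J(s)-\gamma s$ therefore tend to $\pm\varsigma$. By (1), both $\Lambda_+$ and $\Lambda_-$ converge to
$$\frac{\gamma^2}{\varsigma^2}\int_{-1}^1(1-x^2)\varphi(x)\,dx=\frac{\gamma^2}{\varsigma^2}\cdot\frac{2}{\sqrt{2\pi e}} .\qquad\square$$

*Corollary 2.* Let $k^*=\lfloor\kappa/2\rfloor+1$, so that $2(k^*-1)<\kappa<2k^*$. By Theorem 4, for large $B$, a stake of at most $B^\kappa$ is feasible exactly when $k(D)\le k^*$. A set $D\ni T$ has this property when each of its elements is immediately preceded by at most $k^*$ consecutive dates outside $D$. The smallest such set has $\lceil T/(k^*+1)\rceil$ elements. □
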